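# Weight decay suffices for near-optimal exponential convergence in function approximation with deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks can approximate analytic functions exponentially well, but Adcock and Dexter observed that trained networks fall far short of this. Existing guarantees of fast convergence from samples either prescribe the hidden layers or apply only to some minimizers of the loss. We show that the ordinary training objective suffices. Consider fully connected networks of any fixed depth with at least two hidden layers, width at least $2m$, and an activation such as tanh, GELU, SiLU or sine. Given $m$ uniform random samples of an analytic function on $[-1,1]^d$, *every* minimizer of the mean squared loss with small weight decay has uniform error $\exp(-m^{1/d}/\operatorname{polylog} m)$. The exponent $1/d$ is optimal, and is twice the exponent in the compressed sensing benchmark of Adcock and Dexter. The proof rests on a new interpolation theorem: two hidden layers interpolate an analytic function at any $m$ points with a Euclidean parameter norm that is polylogarithmic in $m$. With a simple rule for the decay parameter, the same procedure is stable to noise and also converges for nonsmooth targets. Our results concern minimizers and approximate minimizers, and do not bound the cost of finding them.

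## 1. Introduction

Deep neural networks (DNNs) approximate analytic functions with an error that decays exponentially in a power of their size. This is known both for ReLU [16] and for smooth activations [8, 15]. Such results say that a good network exists. In general it does not follow that the network can be recovered from samples [10].

Adcock and Dexter [3] measured the difference. Their trained ReLU networks rarely gave more than four digits of accuracy on very smooth functions, where polynomial approximation by compressed sensing (CS) gave six or more. They also proved a *practical existence theorem*: if the hidden layers are frozen so as to emulate Legendre polynomials, and the output layer carries a weighted $\ell^1$ penalty, then training matches CS. They asked whether a DNN procedure can provably do better than CS while still being usable on other classes of functions.

Practical existence theorems have since been extended to Hilbert- and Banach-valued functions [1, 2], again with prescribed hidden layers. The closest result for fully connected networks is due to Adcock, Dexter and Moraga [4]. For holomorphic operators, they show that the unregularized loss of a wide tanh network has uncountably many minimizers with near-optimal algebraic rates. They point out that this does not cover all minimizers.

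Statistical analyses such as [12, 13] do cover all empirical risk minimizers, but they treat noisy regression and give $L^2$ rates no faster than $m^{-1/2}$. Grohs and Trödler [9] prove stable sampling for tanh networks on compact sets of nondegenerate parameters. Their constant comes from compactness and yields no rate.

### 1.1. Challenges

**(i) Standard training.** An overparameterized network can fit the data and take arbitrary values at other points. A theorem about all minimizers therefore needs a regularizer. The usual one is *weight decay*, the sum of the squares of the parameters.

**(ii) Size of the weights.** Weight decay favours a good network only if that network has small norm. The bounds on the weights in the usual constructions [8, 13] grow at least like a power of $1/\varepsilon$, where $\varepsilon$ is the error. For the absolute value activation, a power of $\log(1/\varepsilon)$ is known [5]. At the optimal accuracy, even that is a power of the number $m$ of samples, which is too large for our purpose.

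**(iii) Stability and flexibility.** The procedure should tolerate errors in the data, and it should not need to know whether the target is analytic.

### 1.2. Contributions

**1.** We prove that every minimizer of the weight decay objective converges at the rate $\exp(-m^{1/d}/\operatorname{polylog}m)$ on analytic functions (Theorem 3.3). All weights and biases are trained. No method can improve the exponent $1/d$, and the guarantee for CS in [3] has exponent $1/(2d)$. To our knowledge, this is the first exponential rate for all minimizers of a standard loss on a standard architecture.

**2.** We show that two hidden layers interpolate an analytic function at arbitrary points with polylogarithmic norm (Theorem 3.1). Consequently, accuracy $\varepsilon$ costs only a power of $\log\log(1/\varepsilon)$. With one hidden layer, a power of $\log(1/\varepsilon)$ is necessary (Theorem 3.2).

**3.** We give one rule for the decay parameter that retains the exponential rate and is stable to noise. For every bounded target, it is also quasi-optimal among networks of moderate norm (Theorem 3.5).

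### 1.3. Outlook

These results concern the objective and not a particular optimizer. They are asymptotic in $m$ for fixed dimension and depth, and the constants and powers of $\log m$ in our proofs are large. The rates for nonsmooth targets are not claimed to be optimal.

Some restriction on the activation is unavoidable. At fixed depth, no ReLU network approximates a non-affine smooth function faster than algebraically in its size [20].

### 1.4. Outline

Section 2 introduces the approximation problem and the training objective. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in Appendix A.

## 2. Framework

### 2.1. Problem formulation

Let $\mathcal U=[-1,1]^d$, equipped with the uniform probability measure. We draw $x_1,\dots,x_m$ independently from this measure and observe
$$y_i=f(x_i)+e_i,$$
where the errors $e_i$ are arbitrary. We write $\|v\|_m^2=m^{-1}\sum_i|v_i|^2$, and apply this notation to a function through its values at the sample points. The *fill distance* of a finite set $X\subset\mathcal U$ is $h=\max_{x\in\mathcal U}\min_{x'\in X}|x-x'|_\infty$.

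For $0<r\le1$, let
$$\Omega_r=\{z\in\mathbb C^d:\operatorname{dist}(z_i,[-1,1])<r\text{ for all }i\}.$$
We denote by $\mathcal H(r,M)$ the set of functions that are holomorphic and bounded by $M$ on $\Omega_r$ and real on $\mathcal U$. Every real function that is analytic on $\mathcal U$ belongs to such a set. This includes all the analytic targets considered in [3].

### 2.2. Deep learning

An $L\times N$ network has $L$ hidden layers of $N$ neurons. It is the function
$$\Phi_\theta=\mathcal A_{L+1}\circ\sigma\circ\mathcal A_L\circ\cdots\circ\sigma\circ\mathcal A_1:\mathbb R^d\to\mathbb R,\qquad \mathcal A_l(x)=W_lx+b_l,$$
where $\sigma$ acts componentwise. The vector $\theta$ lists all weights and biases, and $\|\theta\|$ is its Euclidean norm. Narrower networks are included by padding with zeros.

For $\lambda>0$, the training objective is
$$\mathcal L_\lambda(\theta)=\frac1m\sum_{i=1}^m\big(\Phi_\theta(x_i)-y_i\big)^2+\lambda\|\theta\|^2.$$
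It attains its minimum. We call $\theta$ a *quasi-minimizer* if $\mathcal L_\lambda(\theta)\le2\min\mathcal L_\lambda$.

The following assumption is in force throughout.

**Assumption 2.1.** The activation $\sigma:\mathbb R\to\mathbb R$ has these properties.

1. It is meromorphic of finite order. That is, $\sigma=P/Q$ for entire functions with no common zero and $|P(z)|+|Q(z)|\le\exp(C(1+|z|)^\rho)$ for some $C,\rho\ge1$. We take $Q\equiv1$ if $\sigma$ has no poles.
2. In some strip $|\operatorname{Im}z|\le\delta$, it has no poles and its derivative is bounded.
3. For some $0<c_0\le1$, we have $|\sigma^{(j)}(0)|+|\sigma^{(j+1)}(0)|\ge c_0^{j+1}$ for all $j\ge0$.

Examples are tanh, the logistic function, SiLU, GELU, erf, the Gaussian and sine. To check the third property, note that the odd derivatives of $\tanh z$ and $\sin z$ at zero, and the even derivatives of $e^{-z^2}$, are nonzero integers. The other examples are obtained from these by rescaling, adding constants, integrating, or multiplying by $z$.

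### 2.3. The compressed sensing benchmark

For analytic $f$ and exact data, both CS and the frozen network in [3] have uniform error at most $C\exp(-\gamma s^{1/d})$. Here $s$ may be as large as $\sqrt m$, up to logarithmic factors. The benchmark is therefore
$$\exp\big(-m^{1/(2d)}/\operatorname{polylog}m\big).\tag{2.1}$$

## 3. Theoretical results

### 3.1. Interpolation with small weights

**Theorem 3.1.** *There is a constant $p\ge1$, depending only on $\sigma$, with the following property. Let $L\ge2$, $m\ge m_0(\sigma,d,L,r,M)$ and $N\ge2m$. For every $f\in\mathcal H(r,M)$ and all $x_1,\dots,x_m\in\mathcal U$, some $L\times N$ network satisfies*
$$\Phi_\theta(x_i)=f(x_i)\quad(1\le i\le m),\qquad\|\theta\|^2\le(\log m)^p.$$

The points need not be random or separated.

The idea of the proof is as follows. Weight decay charges almost nothing for a neuron whose parameters are of size $1/m$. Using $m$ such neurons, the second layer can reproduce on the data any polynomial in the first-layer outputs whose coefficients of degree $j$ are as small as $m^{-Cj}$. This is far faster decay than analyticity provides.

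To bridge the difference, we choose polylogarithmically many first-layer neurons, each of which becomes large near one point of a grid in the complex plane. These points act like the wires of a Faraday cage [6, 18]. The resulting shielding estimate shows that every sufficiently small analytic function has an expansion of the required kind. Two preliminary corrections reduce a general $f$ to this case.

The second hidden layer is essential. Let $B_L(\varepsilon)$ be the infimum of the numbers $B$ such that every $f\in\mathcal H(r,1)$ is uniformly within $\varepsilon$ of a network with $L$ hidden layers, any width, and $\|\theta\|^2\le B$.

**Theorem 3.2.** *There are $c,C>0$, depending only on $\sigma,d,r$, such that for all sufficiently small $\varepsilon$,*
$$B_1(\varepsilon)\ge c\,(\log(1/\varepsilon))^d,\qquad B_2(\varepsilon)\le C\,(\log\log(1/\varepsilon))^p.$$

For depth separation in norm for ReLU networks, see [17].

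### 3.2. Exponential convergence of every minimizer

The next theorem is the main result of the paper.

**Theorem 3.3.** *Let $L\ge2$, $0<a<1/2$, $q=pL/2+2$ and $m\ge m_0(\sigma,d,L,r,M,a)$. With probability at least $1-1/m$, the following holds simultaneously for all $f\in\mathcal H(r,M)$, all $N\ge2m$, all $0<\lambda\le1$ and all errors with $\|e\|_m^2\le\lambda$. Every quasi-minimizer $\theta$ of $\mathcal L_\lambda$ over $L\times N$ networks satisfies*
$$\|f-\Phi_\theta\|_{L^\infty(\mathcal U)}\le\exp\Big(-\frac{m^{1/d}}{(\log m)^q}\Big)+m\lambda^a.$$

For exact data, any $\lambda\le2^{-m}$ makes the second term negligible. Neither the architecture nor the objective then depends on $f$, $r$ or $M$, and the exponent of $m$ is twice that in (2.1).

Randomness is used only to bound the fill distance, so the theorem also holds for regular grids. Exponential rates in the reciprocal of the fill distance are classical for kernel interpolation [14, 19]. Here such a rate is obtained by training a DNN.

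**Remark 3.4 (Optimality).** Consider any deterministic method that uses $m$ samples, possibly chosen adaptively, and put $k=\lfloor m^{1/d}\rfloor+1$. Some nonzero polynomial $g$ of degree less than $k$ in each variable vanishes at all points queried for $f=0$. Normalize it so that $\|g\|_{L^\infty}=e^{-2dk}$. By (A.1) below, $\pm g\in\mathcal H(r,1)$. These two functions give the same data, so the worst-case error is at least $\exp(-4d\,m^{1/d})$.

### 3.3. Stability and flexibility

We choose $\lambda$ from the data by imposing a budget on the norm. Put $A=m^{1/(2dL)}$. For $j=0,\dots,m$, let $\theta_j$ be any quasi-minimizer with $\lambda=2^{-j}$. Let $\hat\theta$ be the last of these that satisfies $\|\theta_j\|\le A$.

**Theorem 3.5.** *Let $L\ge2$ and $N\ge2m$.*

*(a) Let $f\in\mathcal H(r,M)$, $e=0$ and $m\ge m_0(\sigma,d,L,r,M)$. With probability at least $1-1/m$,*
$$\|f-\Phi_{\hat\theta}\|_{L^\infty}\le2\exp\big(-m^{1/d}/(\log m)^q\big).$$

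*(b) Let $f$ be measurable with $|f|\le M$. Let $\|e\|_m\le M$, $0<\epsilon<1$ and $m\ge m_0(\sigma,d,L,M)$. With probability at least $1-\epsilon-1/m$,*
$$\|f-\Phi_{\hat\theta}\|_{L^2}\le\frac6{\sqrt\epsilon}\min_{\|\theta\|\le A/2}\|f-\Phi_\theta\|_{L^2}+5\|e\|_m+\exp\big(-m^{1/(8d)}\big).$$

Networks are dense in $L^2$, so with exact data the procedure converges for every bounded measurable target. It converges algebraically whenever accuracy $\varepsilon$ is attainable with width and norm polynomial in $1/\varepsilon$.

An example is the discontinuous test function of [3], the indicator of $\{x_1+\dots+x_d\ge0\}$. For $\sigma=\tanh$, a chain of single neurons with weights of order $A$ approximates it with $L^2$ error $O(A^{-1/2})$.

## 4. Conclusions

For the common analytic activations, exponential accuracy does not require a handcrafted architecture or a problem-specific penalty. The minimizers of the mean squared loss with weight decay already attain it, with the optimal exponent. In this setting, the remaining asymptotic gap is one of optimization. It is open whether an optimizer can reach these minimizers efficiently, and whether the results can be made uniform in the depth or the dimension.

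## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. They never depend on $m$, $N$, $\lambda$ or the sample points.

We use Bernstein's growth inequality in the following form. If $g$ is a polynomial of degree at most $n$ in each of $d$ variables, then
$$|g(z)|\le e^{n(|z_1|+\dots+|z_d|)}\|g\|_{L^\infty([-1,1]^d)},\qquad z\in\mathbb C^d.\tag{A.1}$$
This follows from the usual one-variable form and the bound $|z\pm\sqrt{z^2-1}|\le|z|+\sqrt{1+|z|^2}\le e^{|z|}$.

### A.1. Holomorphy and sampling

**Lemma A.1.** *Suppose that $A\ge1$ and $\|W_l\|_F\le A$ for $1\le l\le L$. Then $\Phi_\theta$ is holomorphic on $\Omega_r$ for $r=cA^{-L}$, and*
$$|\Phi_\theta(z)-\Phi_\theta(z')|\le CA^L\|W_{L+1}\|_F,\qquad z,z'\in\Omega_r.$$
*The constants depend only on $\sigma,d,L$.*

*Proof.* Let $C_\sigma\ge1$ be a Lipschitz constant of $\sigma$ on its strip. Choose $c\le1$ so that $(C_\sigma A)^L\sqrt d\,r\le\delta$. We show by induction that the vector of preactivations in layer $l$ is holomorphic and $(C_\sigma A)^l$-Lipschitz on $\Omega_r$. This is clear for $l=1$. If it holds in layer $l$, then comparing $z$ with $\operatorname{Re}z$ shows that these preactivations lie in the strip. Hence $\sigma$ can be applied, and the claim passes to the next layer. The last affine map gives the stated bound. ∎

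We use the following result of Madych and Nelson [14, Lemma 1]. There is an integer $\gamma_d$ with this property. If a cube $I$ is divided into $(\gamma_dn)^d$ equal subcubes and $Y\subset I$ contains a point of each, then
$$\sup_I|g|\le e^{2d\gamma_dn}\max_Y|g|\tag{A.2}$$
for every polynomial $g$ of total degree less than $n$. The next lemma is a standard type of consequence; compare [19].

**Lemma A.2.** *Let $0<a<1$ and $u\in\mathcal H(r,M)$. Suppose that $|u|\le\eta M$ on a set $X\subset\mathcal U$ with fill distance $h$, where $0\le\eta\le1$. Then*
$$|u|\le CM\big(\eta^a+e^{-cr/h}\big)\quad\text{on }\Omega_{cr},$$
*where $c,C$ depend only on $a,d$.*

*Proof.* Let $0<\beta\le1/2$ and $z\in\Omega_{\beta r/2}$. Choose a cube $I\subset\mathcal U$ of side $\beta r$ containing the point of $\mathcal U$ nearest to $z$. Both $z$ and $I$ lie in the polydisc of radius $\beta r$ about the centre of $I$.

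Let $g$ be the Taylor polynomial of $u$ of total degree less than $n$ at that centre. Cauchy's estimate along complex lines gives $|u-g|\le2M\beta^n$ on the polydisc. If $n\le n_*:=\beta r/(2\gamma_dh)$, then every subcube in (A.2) meets $X$. Applying (A.2), and then (A.1) rescaled to $I$, gives
$$|u(z)|\le C_1^nM(\eta+\beta^n),$$
where $C_1$ depends only on $d$. This also holds for $n=0$.

Fix $\beta$ so small that $C_1\le\beta^{a-1}$. Take the largest integer $n\le n_*$ with $\beta^n\ge\eta$. Then $|u(z)|\le2M\beta^{an}$. By maximality, $\beta^{n+1}\le\max(\eta,\beta^{n_*})$, and the result follows. ∎

### A.2. Interpolation with inexpensive hidden layers

The following proposition is the main step. Throughout this subsection, $m$ exceeds a threshold depending only on $\sigma$ and $d$.

**Proposition A.3.** *There is $\gamma=\gamma(\sigma)\ge1$ such that the following holds for large $m$. Suppose that*
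$$K:=(r^{-1}\log m)^\gamma\le m.$$
*Let $u\in\mathcal H(r,M)$, and let $X\subset\mathcal U$ have at most $m$ points. Then $u$ agrees on $X$ with a network*
$$\Psi(x)=\sum_{j=1}^ma_j\,\sigma\big(w_j\cdot\varphi(x)+b_j\big),$$
*where $\varphi$ is a first hidden layer of at most $K$ neurons. The sum of the squares of the parameters of the two hidden layers is at most $K$, and $\sum_j|a_j|\le Me^K$.*

We first introduce a norm that measures the cost of the output layer. Let $\varphi=(\varphi_i)$ be a finite family of real functions that separates the points of $X$ and satisfies $|\varphi_i|\le m$ on $X$. Put $R=m^9$. For $u:X\to\mathbb C$, define
$$\|u\|_*=\inf\Big\{\sum_\alpha|c_\alpha|R^{|\alpha|}:\ u=\sum_\alpha c_\alpha\varphi^\alpha\text{ on }X\Big\},$$
where the sums are finite. This is a submultiplicative norm on $\mathbb C^X$. It dominates the maximum norm, and it satisfies $\|1\|_*=1$ and $\|\varphi_i\|_*\le R$.

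Recovering monomials from neurons with small weights is a classical device [15]. We need a version that is exact on $X$ and has controlled coefficients.

**Lemma A.4.** *For large $m$, every real function $u$ on $X$ can be written as $\sum_{j=1}^ma_j\sigma(w_j\cdot\varphi+b_j)$ with*
$$|w_j|_1\le m^{-3},\qquad|b_j|\le m^{-1},\qquad\sum_j|a_j|\le R\|u\|_*.$$

*Proof.* Let $\mathcal D\subset\mathbb R^X$ be the compact set of neurons with these bounds on $w$ and $b$. Suppose that $\mu\in\mathbb R^X$ satisfies $|\langle\mu,g\rangle|\le1$ for all $g\in\mathcal D$. We will show that
$$|\langle\mu,\varphi^\alpha\rangle|\le R^{|\alpha|+1}\quad\text{for all }\alpha.\tag{A.3}$$
It then follows that $|\langle\mu,u\rangle|\le R\|u\|_*$. By the separation theorem, $u$ lies in $R\|u\|_*$ times the convex hull of $\pm\mathcal D$. Eliminating linear dependencies reduces the representation to at most $m$ terms without increasing $\sum_j|a_j|$.

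Fix $v=w\cdot\varphi$ with $|w|_1\le m^{-3}$, so that $|v|\le m^{-2}$, and put $\mu_j=\langle\mu,v^j\rangle$. Choose $C_0\ge1$ with $|\sigma^{(n)}(0)|/n!\le C_0^n$ for $n\ge1$, and set
$$Z=\sup_{j\ge0}(8C_0)^j|\mu_j|<\infty.$$
The product $\prod_{x\in X}(v-v(x))$ vanishes on $X$. For $j\ge|X|$, this expresses $\mu_j$ as a combination of the $\mu_{j-i}$, $1\le i\le|X|$, with coefficients bounded by $\binom mi m^{-2i}\le m^{-i}$. Hence, if $m\ge16C_0$, the supremum $Z$ is attained at some $j<m$.

Now consider
$$F(s,b)=\langle\mu,\sigma(sv+b/m)\rangle=\sum_{i,j\ge0}\frac{\sigma^{(i+j)}(0)}{i!\,j!}\,m^{-i}\mu_j\,s^jb^i.$$
It is bounded by $1$ on $[-1,1]^2$. Its terms of total degree $n\ge1$ contribute at most $4^{-n}Z$ there. Its Taylor polynomial of total degree $m^2$ is therefore bounded on the square by
$$B=1+2^{-m^2}Z.$$
By (A.1), that polynomial is bounded by $e^2B$ on the polydisc of radius $m^{-2}$. Apply Cauchy's estimate to the coefficients of $s^j$ and $s^jb$, and use Assumption 2.1(3). For $j<m^2$ this gives
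$$|\mu_j|\le2e^2\,c_0^{-j-1}\,j!\,m^{2j+3}B\le m^{5(j+1)}B.$$

Since $Z$ is attained at some $j<m$, we obtain $Z\le(8C_0)^mm^{5m}B\le2^{m^2-1}B$. Thus $B\le2$ and $Z\le2^{m^2}$. For $j\ge m^2$, the last inequality gives $|\mu_j|\le1$. We conclude that $|\mu_j|\le2m^{5(j+1)}$ for all $j$.

Finally, with independent uniform signs $\epsilon_l$, polarization gives
$$\varphi_{i_1}\cdots\varphi_{i_j}=\frac{(jm^3)^j}{j!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_j\Big(\frac1{jm^3}\sum_{l=1}^j\epsilon_l\varphi_{i_l}\Big)^j\Big].$$
The pairing of this monomial with $\mu$ is at most $2(em^3)^jm^{5(j+1)}\le R^{j+1}$. This proves (A.3). ∎

We next find a disc on which the activation is large.

**Lemma A.5.** *For large $R$, there is a disc $\Delta$ with centre $p_0$ and radius at least $\exp(-(\log R)^C)$ such that $|p_0|\le C\log R$, $\operatorname{Im}p_0\ne0$, and*
$$|\sigma|\ge2R,\qquad|Q|\ge\exp(-(\log R)^C)\qquad\text{on }\Delta.$$
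*Here $C$ depends only on $\sigma$.*

*Proof.* If $\sigma$ has a pole $p_*$, then $p_*$ is not real. The disc with centre $p_*+2c/R$ and radius $c/R$ has the stated properties when $c$ is small enough.

Otherwise $Q\equiv1$. By Assumption 2.1(3), some integer $j\in[\log R,\log R+2]$ satisfies $|\sigma^{(j)}(0)|\ge c_0^{j+1}/2$. Cauchy's estimate on the circle $|z|=e^2j/c_0$ gives a point $p_0$ of that circle with
$$|\sigma(p_0)|\ge c_0e^{2j}/2\ge3R.$$
This point is not real, since $\sigma$ grows at most linearly on $\mathbb R$. Within distance $1$ of $p_0$ we have $|\sigma'|\le\exp(C(\log R)^\rho)$, which gives the required radius. ∎

The third lemma is the shielding estimate. For integers $k,J\ge8$, define the grid
$$G=\Big\{\frac l{kJ}+\mathrm i\,\frac{j+1/2}k:\ l,j\in\mathbb Z\Big\}\cap\{|\zeta|\le2\}.\tag{A.4}$$

**Lemma A.6.** *Let $D\subset\{|\zeta|\le2\}$ be a closed disc with centre $z_0$ and radius $4/k$. Let $V\ge0$ be continuous and subharmonic near $D$. If $V$ vanishes at all points of $D$ within distance $e^{-J}$ of $G$, then*
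$$V(z_0)\le\tfrac{15}{16}\max_{\partial D}V.$$

*Proof.* The row of $G$ nearest to $z_0$ has $J$ consecutive points within distance $2/k$ of $z_0$. Rescale $D$ to the unit disc. These points become $p_1,\dots,p_J$ with $|p_i|\le1/2$ and $|p_i-p_j|=|i-j|/(4J)$. The function $V$ vanishes on the discs of radius $e^{-J}$ about them. We may assume that $0$ lies in none of these discs.

The function
$$g(z)=\frac1J\sum_{i=1}^J\log\Big|\frac{1-\overline{p_i}z}{z-p_i}\Big|$$
is harmonic in the unit disc away from the $p_i$. It vanishes on the unit circle, and $g(0)\ge\log2$. If $|z-p_i|=e^{-J}$, then $|z-p_j|\ge|i-j|/(8J)$ for $j\ne i$. Therefore
$$g(z)\le\frac1J\Big(J+\log2+2\sum_{j=1}^J\log\frac{16J}j\Big)\le9.$$
By the maximum principle, $V\le(1-g/9)\max_{\partial D}V$ outside the small discs. Evaluate this at $0$ and use $(\log2)/9>1/16$. ∎

*Proof of Proposition A.3.* Set
$$s=r/4,\qquad n_0=\lceil32\log m\rceil,\qquad k=\lceil16n_0/s^2\rceil,\qquad J=k^{C_1}.$$
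The integer $C_1$ depends only on $\sigma$ and is fixed in Step 3. For large $m$,
$$\max(\log R,1/s)\le k\le(r^{-1}\log m)^2.$$

**Step 1: the first layer.** Fix a real $b_*$ with $\sigma'(b_*)\ne0$. For small $\epsilon_*>0$, put $\tau(z)=\sigma(b_*+\epsilon_*z)$, and let $t$ be the affine function of $\tau$ with $t(\pm1)=\pm1$. As $\epsilon_*\to0$, the function $t$ tends to the identity uniformly on compact sets.

We can therefore fix $\epsilon_*$ so that $t$ maps $[-1,1]$ onto itself and has a holomorphic inverse $\xi$ near $\{|\zeta|\le4\}$, with $|\xi'-1|\le1/2$. The function $\xi$ is real on the real axis, so $|\operatorname{Im}\xi(\zeta)|\ge|\operatorname{Im}\zeta|/2$.

For each $\zeta_0$ in the grid (A.4), choose real numbers $w,b$ such that
$$w\,\xi(\zeta_0)+b=p_0,$$
where $p_0$ is as in Lemma A.5. Since $|\operatorname{Im}\zeta_0|\ge1/(2k)$, we have $|w|,|b|\le Ck^2$.

For each of the $d$ coordinates $x$, the first layer contains $\tau(x)$ and all these neurons $\sigma(wx+b)$. There are at most $Ck^2J$ neurons, and each is bounded by $Ck^2\le m$ on $\mathcal U$ if $\gamma\ge5$. They separate points, so they define a norm $\|\cdot\|_*$.

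**Step 2: a resolvent.** Fix a coordinate $x$ and regard $t=t(x)$ as an element of $\mathbb C^X$. Then $\|t\|_*\le CR$. Define
$$U(\zeta)=\log\big\|(\zeta-t)^{-1}\big\|_*,\qquad\zeta\in\mathbb C\setminus[-1,1].$$
This function is continuous and subharmonic, being the logarithm of the norm of a holomorphic vector function. Also $U\ge-\log3$ for $|\zeta|\le2$.

For $\omega>0$, let $\Gamma_\omega$ be the ellipse $\{\cosh(\omega+\mathrm i\vartheta):\vartheta\in\mathbb R\}$, and put $H(\omega)=\max_{\Gamma_\omega}U$. We record four facts.

* By the three circles theorem, $H$ is convex.
* By the Neumann series, $H(S)\le0$ for $S=2\log R$.
* If $\omega\le1$ and $g$ is holomorphic on and inside $\Gamma_\omega$, then Cauchy's formula gives
$$\|g(t)\|_*\le2e^{H(\omega)}\max_{\Gamma_\omega}|g|.\tag{A.5}$$
* We have the crude bound
$$U(\zeta)\le m^2\quad\text{if }\operatorname{dist}(\zeta,[-1,1])\ge s^2/4.\tag{A.6}$$

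To prove (A.6), let $t_1,t_2,\dots$ be the distinct values of $t$ on $X$. Newton's interpolation formula reads
$$(\zeta-t)^{-1}=\sum_j\frac{\prod_{i<j}(t-t_i)}{\prod_{i\le j}(\zeta-t_i)}\quad\text{on }X.$$
The norm of the right side is at most $m(CR/s^2)^m$. This is at most $e^{m^2}$, because $K\le m$ implies $r\ge1/m$.

**Step 3: the resolvent near the grid.** We claim that, for a suitable $C_1$,
$$U(\zeta)\le H(2s)+J\quad\text{whenever }\operatorname{dist}(\zeta,G)\le e^{-J}.\tag{A.7}$$

Let $|\zeta-\zeta_0|\le e^{-J}$ with $\zeta_0\in G$, and let $\phi=\sigma(wx+b)$ be the corresponding neuron. Put $y(z)=w\xi(z)+b$ and $v=y(\zeta)$. Then $|v-p_0|\le Ck^2e^{-J}$, so $v\in\Delta$ if $C_1$ is large. Thus $|\sigma(v)|\ge2R\ge2\|\phi\|_*$, and the Neumann series gives
$$\|(\sigma(v)-\phi)^{-1}\|_*\le1.$$

The functions
$$g_1(z)=\frac{\sigma(v)Q(y(z))-P(y(z))}{\zeta-z},\qquad g_2(z)=\frac{Q(v)-Q(y(z))}{\zeta-z}$$
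have removable singularities at $z=\zeta$. By Assumption 2.1(1), Lemma A.5 and the maximum principle, they are bounded by $\exp(k^C)$ on $|z|\le4$. The same bound holds for $1/|Q(v)|$. The exponent $C$ here depends only on $\sigma$, and not on $C_1$.

On $X$ we have $y(t)=wx+b$, and hence $P(y(t))=\phi\,Q(y(t))$. It follows that
$$Q(v)\,(\zeta-t)^{-1}=g_1(t)\,(\sigma(v)-\phi)^{-1}+g_2(t).$$
Applying (A.5) with $\omega=2s$ to $g_1$ and $g_2$ proves (A.7), once $C_1$ is large enough.

**Step 4: shielding.** Let $V=\max(U-H(2s)-J,0)$. This function is subharmonic, and by (A.7) it vanishes within distance $e^{-J}$ of $G$.

The ellipse $\Gamma_s$ is at distance $\cosh s-1\ge s^2/2$ from $[-1,1]$. Starting at any point of $\Gamma_s$, apply Lemma A.6 a total of $n_0$ times, each time moving to a point of the circle where $V$ is largest. All the discs used lie within $4n_0/k\le s^2/4$ of $\Gamma_s$. By (A.6), $V\le m^2$ on them. Therefore $V\le(15/16)^{n_0}m^2\le1$ on $\Gamma_s$, which means that
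$$H(s)-H(2s)\le J+1.$$
Convexity and $H(S)\le0$ now give
$$H(s)\le H(S)+\frac{S-s}s\big(H(s)-H(2s)\big)\le4k^2J.$$

**Step 5: conclusion.** The last bound holds for each coordinate. Points on or inside $\Gamma_s$ are within $\sinh s$ of $[-1,1]$, so their images under $\xi$ are within $\frac32\sinh s<r$ of it. We may thus apply Cauchy's formula on $\Gamma_s^d$ to the function $u(\xi(\zeta_1),\dots,\xi(\zeta_d))$. By submultiplicativity,
$$\|u\|_*\le M\big(2e^{4k^2J}\big)^d.$$
Lemma A.4 supplies the second layer and the output weights. The second-layer parameters have sum of squares at most $m(m^{-6}+m^{-2})\le1$. Since $k\le(r^{-1}\log m)^2$ and $J=k^{C_1}$, all the stated bounds hold for large $m$ if $\gamma$ is large enough in terms of $C_1$. ∎

On a grid, the interpolant leaves a very small analytic remainder.

**Corollary A.7.** *Let $n\ge n_0(\sigma,d)$ and suppose that $K=(r^{-1}d\log n)^\gamma\le n^{1/4}$. Let $\Psi$ be the network of Proposition A.3 for $u\in\mathcal H(r,M)$ and the midpoint grid of $n^d$ points in $\mathcal U$. Then*
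$$u-\Psi\in\mathcal H\big(K^{-2},Me^{-\sqrt n}\big).$$

*Proof.* The difference vanishes on the grid. By Lemma A.1 with $A=\sqrt K$ and $L=2$, it belongs to $\mathcal H(c/K,Me^{2K})$. Lemma A.2 with $\eta=0$ and $h=1/n$ bounds it by $CM\exp(2K-cn/K)$ on $\Omega_{c/K}$. The result follows because $\log n\le K\le n^{1/4}$. ∎

### A.3. Proof of Theorem 3.1

First let $L=2$. Write $\Lambda=\log m$ and $\Lambda'=\log\Lambda$. We apply Proposition A.3 three times. All the inequalities below, including the hypotheses of Corollary A.7, hold for large $m$.

1. Apply Corollary A.7 to $f$ with $n_1=\lceil(\Lambda')^{4\gamma}\rceil$, and call the network $\Psi_1$. Its parameter is $K_1=O((\log\Lambda')^\gamma)=o(\Lambda')$. Its output weights therefore have $\ell^1$ norm at most $Me^{K_1}\le\Lambda$. The remainder satisfies
$$f-\Psi_1\in\mathcal H\big(K_1^{-2},M\exp(-(\Lambda')^{2\gamma})\big).$$

2. Apply Corollary A.7 to this remainder with $n_2=\lceil\Lambda^{4\gamma}\rceil$, and call the network $\Psi_2$. Now $K_2=(K_1^2d\log n_2)^\gamma\le(\Lambda')^{2\gamma}$, so the output weights have $\ell^1$ norm at most $M$. The new remainder satisfies
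$$f-\Psi_1-\Psi_2\in\mathcal H\big(K_2^{-2},M\exp(-\Lambda^{2\gamma})\big).$$

3. Apply Proposition A.3 to this remainder at $x_1,\dots,x_m$, and call the network $\Psi_3$. Now $K_3=(K_2^2\Lambda)^\gamma\le\Lambda^{2\gamma}$, so the output weights again have $\ell^1$ norm at most $M$.

The sum $\Psi_1+\Psi_2+\Psi_3$ interpolates $f$. It is a network with hidden layers of widths at most $3\Lambda^{2\gamma}$ and $n_1^d+n_2^d+m$, both of which are at most $2m$. Its squared norm is at most $3\Lambda^{2\gamma}+\Lambda^2+2M^2$. We take $p=2\gamma+1$.

For $L>2$, let $T$ be the $(L-2)$-fold iterate of
$$z\mapsto\frac{\sigma(b_*+z)-\sigma(b_*)}{\sigma'(b_*)}.$$
Then $T(0)=0$ and $T'(0)=1$. For a large constant $M'$, the function $\tilde f=T^{-1}(f/M')$ therefore belongs to $\mathcal H(r,1)$. Let $\Psi$ be the network just constructed for $\tilde f$. Then $M'\,T(\Psi)$ interpolates $f$. It has $L$ hidden layers, and its squared norm exceeds that of $\Psi$ by at most a constant. ∎

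### A.4. Proof of Theorem 3.2

For the upper bound, apply Theorem 3.1 on the midpoint grid with $n^d$ points, where $n=\lceil\log^2(1/\varepsilon)\rceil$. The squared norm is at most $(d\log n)^p$. By Lemmas A.1 and A.2, the uniform error is at most $\exp(-n/(\log n)^C)\le\varepsilon$.

For the lower bound we compare metric entropies, as in [11]. Write $\varepsilon=e^{-n}$ and $k=\lfloor n/(4d)\rfloor$. By (A.1), $\mathcal H(r,1)$ contains the $L^\infty$ ball of radius $e^{-n/2}$ in a polynomial space of dimension $k^d$. Covering $\mathcal H(r,1)$ by balls of radius $4\varepsilon$ therefore takes at least $\exp(c_1n^{d+1})$ balls, where $c_1=c_1(d)>0$.

Suppose that one hidden layer with $\|\theta\|^2\le B$ always suffices. We may assume that $1\le B\le n^d$. Fix a large constant $T$, and let $n$ be large in terms of $T$. Write an approximant as $g_1+g_2$, where $g_1$ consists of the neurons whose incoming weights satisfy $|w_j|_2>1/T$.

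There are at most $BT^2$ such neurons. Both $\|g_1\|_{L^\infty}$ and its Lipschitz constant in the parameters are bounded by a polynomial in $B$ and $T$. Hence the possible functions $g_1$ have an $\varepsilon$-net of size $\exp(CBT^2n)$.

The function $g_2$ is holomorphic on the polydisc of radius $\varrho=\delta T/\sqrt d$, with gradient at most $CB$. Since $|g_2(0)|\le2+|g_1(0)|$, it is bounded there by $e^n$. It is therefore within $\varepsilon$, on $\mathcal U$, of a polynomial of degree less than $k'=\lceil3n/\log\varrho\rceil$ and norm at most $2e^n$. These polynomials have an $\varepsilon$-net of size $\exp(3n(k')^d)$.

The sums of points of the two nets form a $4\varepsilon$-net for $\mathcal H(r,1)$. Thus
$$c_1n^{d+1}\le CBT^2n+3n(k')^d.$$
Choose $T$ so that the last term is at most $c_1n^{d+1}/2$ for large $n$. Then $B\ge cn^d$. ∎

### A.5. Proof of Theorem 3.3

Divide $\mathcal U$ into $n^d$ equal cubes, where $n=\lfloor(m/(2\log m))^{1/d}\rfloor$. The probability that some cube contains no sample is at most $n^d\exp(-m/n^d)\le1/m$. Outside this event, the fill distance satisfies $h\le C(\Lambda/m)^{1/d}$, where $\Lambda=\log m$.

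The interpolant of Theorem 3.1 has objective value at most $\|e\|_m^2+\lambda\Lambda^p\le2\lambda\Lambda^p$. Every quasi-minimizer therefore satisfies
$$\|\theta\|^2\le4\Lambda^p,\qquad\|\Phi_\theta-y\|_m^2\le4\lambda\Lambda^p.\tag{A.8}$$
In particular, $u=f-\Phi_\theta$ is at most $3\sqrt{m\lambda}\,\Lambda^{p/2}$ in absolute value at the sample points.

By Lemma A.1, $u\in\mathcal H(r',M')$ with
$$r'=c\Lambda^{-pL/2},\qquad M'=C\sqrt m\,\Lambda^{p(L+1)/2},$$
and $|u|\le\sqrt\lambda\,M'$ at the sample points. Lemma A.2 with exponent $2a$ gives
$$\|u\|_{L^\infty}\le CM'\Big(\lambda^a+\exp\big(-c\,m^{1/d}\Lambda^{-pL/2-1/d}\big)\Big).$$
For large $m$ we have $CM'\le m$. Since $q>pL/2+1/d$, the stated bound follows. ∎

### A.6. Proof of Theorem 3.5

For (a), the first bound in (A.8) gives $\|\theta_m\|\le A$ for large $m$. Thus $\hat\theta=\theta_m$. Apply Theorem 3.3 with $\lambda=2^{-m}$ and $a=1/4$.

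For (b), comparison with $\theta=0$ gives $\|\theta_0\|^2\le2\|y\|_m^2\le8M^2$. So $\hat\theta$ is well defined for large $m$. Let $\theta^*$ attain the minimum in the statement, call that minimum $E$, and put $\eta=\|\Phi_{\theta^*}-y\|_m$. By Markov's inequality, with probability at least $1-\epsilon$,
$$\eta\le E/\sqrt\epsilon+\|e\|_m.$$

Write $\hat\theta=\theta_j$ and $\lambda=2^{-j}$. If $j<m$, then $\|\theta_{j+1}\|>A$. Comparing $\theta_{j+1}$ with $\theta^*$ gives
$$\frac\lambda2A^2\le2\Big(\eta^2+\frac\lambda2\cdot\frac{A^2}4\Big),$$
so that $\lambda A^2\le8\eta^2$. Comparing $\theta_j$ with $\theta^*$ then gives, whether or not $j=m$,
$$\|\Phi_{\hat\theta}-y\|_m^2\le2\eta^2+\lambda A^2/2\le6\eta^2+2^{-m}A^2.$$
Hence $v=\Phi_{\hat\theta}-\Phi_{\theta^*}$ satisfies
$$\|v\|_m\le(1+\sqrt6)\eta+2^{-m/2}A.\tag{A.9}$$

It remains to pass from the samples to the $L^2$ norm. By Lemma A.1, $v-v(0)\in\mathcal H(r',Cm)$ with $r'=cm^{-1/(2d)}$. Divide $\mathcal U$ into $\nu\le C\sqrt m$ equal cubes of side at most $r'/2$. Let $\mathcal P$ be the space of piecewise polynomials on this partition of degree less than $n=\lceil m^{1/(8d)}\rceil$ in each variable. This space does not depend on the data. Taylor expansion on each cube gives $g\in\mathcal P$ with $\|v-g\|_{L^\infty}\le Cm4^{-n}$.

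We now use [7, Theorem 1]. It states that if the squares of an orthonormal basis of $\mathcal P$ sum to at most $\kappa$ at every point, then
$$\|g\|_{L^2}^2\le2\|g\|_m^2\quad\text{for all }g\in\mathcal P$$
with probability at least $1-2\dim(\mathcal P)\,e^{-cm/\kappa}$, where $c>0$ is universal. For the piecewise Legendre basis, $\dim(\mathcal P)\le\kappa=\nu n^{2d}\le Cm^{3/4}$. The failure probability is therefore at most $1/m$ for large $m$.

On this event,
$$\|v\|_{L^2}\le\sqrt2\,\|v\|_m+Cm4^{-n}.$$
Combine this with (A.9) and $\|f-\Phi_{\hat\theta}\|_{L^2}\le E+\|v\|_{L^2}$. Since $\sqrt2(1+\sqrt6)<5$, the result follows. ∎

## References

[1] B. Adcock, S. Brugiapaglia, N. Dexter and S. Moraga, *Deep neural networks are effective at learning high-dimensional Hilbert-valued functions from limited data*, Mathematical and Scientific Machine Learning, 2021.

[2] B. Adcock, S. Brugiapaglia, N. Dexter and S. Moraga, *Near-optimal learning of Banach-valued, high-dimensional functions via deep neural networks*, Neural Networks 181 (2025).

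[3] B. Adcock and N. Dexter, *The gap between theory and practice in function approximation with deep neural networks*, SIAM J. Math. Data Sci. 3 (2021), 624–655.

[4] B. Adcock, N. Dexter and S. Moraga, *Optimal deep learning of holomorphic operators between Banach spaces*, NeurIPS, 2024. arXiv:2406.13928.

[5] A. Beknazaryan, *Analytic function approximation by path norm regularized deep networks*, arXiv:2104.02095.

[6] S. J. Chapman, D. P. Hewett and L. N. Trefethen, *Mathematics of the Faraday cage*, SIAM Rev. 57 (2015), 398–417.

[7] A. Cohen, M. A. Davenport and D. Leviatan, *On the stability and accuracy of least squares approximations*, Found. Comput. Math. 13 (2013), 819–834; correction, 19 (2019), 239.

[8] T. De Ryck, S. Lanthaler and S. Mishra, *On the approximation of functions by tanh neural networks*, Neural Networks 143 (2021), 732–750.

[9] P. Grohs and M. Trödler, *Full rank and stable sampling of tanh networks*, arXiv:2611.25867.

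[10] P. Grohs and F. Voigtlaender, *Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces*, Found. Comput. Math. 24 (2024), 1085–1143.

[11] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14 (1959), no. 2, 3–86.

[12] Y. Lai, D. Sun and Y. Wang, *Approximation of analytic functions by ReLU neural networks with adjustable depth and width*, arXiv:2607.10589.

[13] Y. Liu, Z. Wang, L. Wu and S. Zhang, *Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations*, arXiv:2602.19691.

[14] W. R. Madych and S. A. Nelson, *Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation*, J. Approx. Theory 70 (1992), 94–114.

[15] H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput. 8 (1996), 164–177.

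[16] J. A. A. Opschoor, C. Schwab and J. Zech, *Exponential ReLU DNN expression of holomorphic maps in high dimension*, Constr. Approx. 55 (2022), 537–582.

[17] S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro, *Depth separation in norm-bounded infinite-width neural networks*, COLT, 2024. arXiv:2402.08808.

[18] J. Rauch and M. Taylor, *Potential and scattering theory on wildly perturbed domains*, J. Funct. Anal. 18 (1975), 27–59.

[19] C. Rieger and B. Zwicknagl, *Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning*, Adv. Comput. Math. 32 (2010), 103–129.

[20] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks 94 (2017), 103–114.
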